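# On the closed form of Data Shapley: a point is worth its own loss reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley is defined through the models trained on all $2^n$ subsets of a dataset. We show that two of these models suffice when a stable learner is scored by its own training loss on data from the training distribution. The value of a point is then approximately $1/n$ times the amount by which training lowers the loss on that same point. For every Bayesian model under cross-validated log loss, the leave-one-out form of this formula is exact on every dataset, and we characterize all learners for which it is exact. For every regularized risk minimizer with stability $\beta$, scored on $n$ independent test points, the rescaled value obeys the formula up to $14\beta\sqrt n$. This bound assumes nothing about dimension, smoothness or convexity, and its order is sharp. For kernel ridge regression, the formula holds for every bounded kernel once the ridge grows faster than $\log^2n$, and it can fail when the ridge stays bounded. In these regimes, any low-rank approximation that preserves the fitted values also recovers the Data Shapley values.

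## 1 Introduction

Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019a) divides the performance of a model among its training points according to the Shapley value (Shapley, 1953). It is widely used to select, clean and price data. Its definition, however, is expensive to evaluate and gives little indication of which points will be rewarded.

Most work addresses the expense by making each coalition cheaper. FreeShap (Wang et al., 2024) replaces fine-tuning by kernel ridge regression, and LRFShap (Shin, Rho & Kang, 2026) replaces the kernel by a low-rank one. Shin et al. also show that two kernels with identical full-data predictions can have different Shapley values, which suggests that the coalitions cannot be avoided. Liu et al. (2026) reduce them, asymptotically and for smooth finite-dimensional models, to an integral along a path of fitted models. This leads to the question:

> *What does Data Shapley measure, and can it be read off the trained model?*

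Our answer is the following formula, in which $\theta_\varnothing$ is the untrained model and $\theta_N$ is the model trained on all $n$ points:

$$
n\,\phi_i\;\approx\;\ell(\theta_\varnothing,Z_i)-\ell(\theta_N,Z_i).\tag{1}
$$

The right side involves no coalitions, derivatives or test points. Table 1 summarizes when it holds. The errors are measured against $n\phi_i$, whose average over $i$ is the total gain in utility.

| Learner | Utility | Error in (1) | Result |
|---|---|---|---|
| Any Bayesian model | cross-validated log loss | $0$, using the leave-one-out model | Theorem 3.1 |
| Any $\beta$-stable regularized minimizer | test loss | $\le14\beta\sqrt n$ in $L^2$ | Theorem 3.2 |
| Kernel SVM or logistic regression | test loss | $\le7\kappa^2\sqrt n/\gamma$ in $L^2$ | Corollary 3.2 |
| Kernel ridge regression, $\gamma\gtrsim\kappa^2\log n$ | test squared error | $O(\kappa\log n/\sqrt\gamma)$ in $L^1$ | Theorem 3.3 |

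*Table 1. The kernel is bounded by $\kappa^2$, the ridge is $\gamma$, and there are at least $n$ test points.*

The mechanism is a reciprocity between training and test points. The loss at a test point $t$ is close to the increase of the optimal training objective when $t$ is added. The effect of a training point $i$ on that loss is therefore close to a mixed second difference, which is symmetric in $i$ and $t$. Since $t$ is distributed like a further training point, its effect on $i$ is the slope of $i$'s own learning curve. The Shapley value weights all coalition sizes equally, so these slopes telescope.

The difficulty is that each application of the symmetry incurs an error of order $\beta$, as large as the marginal contribution itself. Summing these errors gives only the trivial bound $n\beta$. We gain a factor $\sqrt n$ by treating the errors as a cooperative game and bounding all of its Shapley values together.

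Our contributions are the following.

- We give an exact finite-sample formula for Bayesian learners, with a converse. For the Gaussian-process form of the FreeShap model, at any ridge, it yields all values from one matrix inversion.
- We prove (1) for all stable regularized minimizers with the optimal order of error, and for kernel ridge regression under nearly the weakest possible regularization.
- We deduce that, in these regimes, predictions determine Data Shapley, so valuation needs no higher rank than prediction.

## 2 Preliminaries

**Notation.** Let $N=\{1,\dots,n\}$ index the training data and let a disjoint nonempty set $T$ index the test data. The observations are $Z_j=(x_j,y_j)$. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. A *learner* is described by the loss $L(S,z)$ at $z$ of the model trained on $(Z_j)_{j\in S}$. This is a measurable function of $z$ and of the training observations, symmetric in the latter. In probabilistic statements, the $Z_j$ for $j\in N\cup T$ are i.i.d. with an arbitrary law $P$, and losses are square integrable. The letter $C$ denotes an absolute constant.

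**Data Shapley.** For a game $F:2^N\to\mathbb R$, put $D_jF(S)=F(S+j)-F(S-j)$. The Shapley value is

$$
\phi_i(F)=\frac1n\sum_{k=0}^{n-1}\binom{n-1}{k}^{-1}\sum_{S\subseteq N-i,\ |S|=k}D_iF(S).
$$

We consider the usual test utility and a cross-validated utility:

$$
U(S)=-\frac1{|T|}\sum_{t\in T}L(S,Z_t),\qquad U^{\rm cv}(S)=-\frac1n\sum_{j\in N}L(S-j,Z_j).
$$

Thus $-U^{\rm cv}(N)$ is the leave-one-out error. We abbreviate $\phi_i=\phi_i(U)$.

For $k<n$, let $\Delta_{i,k}$ and $L_{i,k}$ be the averages of $D_iU(S)$ and of $L(S,Z_i)$ over all $S\subseteq N-i$ of size $k$. Put $L_{i,n}=L(N,Z_i)$. Then $n\phi_i=\sum_{k<n}\Delta_{i,k}$, and $k\mapsto L_{i,k}$ is the learning curve of point $i$. Its total drop is the *loss reduction*

$$
g_i=L(\varnothing,Z_i)-L(N,Z_i).
$$

**Variational and exact learners.** A learner is *variational* if there is a measurable symmetric function $W$ of the training observations such that, for $j\notin S$, the increment $W(S+j)-W(S)$ lies between $L(S+j,Z_j)$ and $L(S,Z_j)$. It is *exact* if the increment always equals $L(S,Z_j)$.

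Every regularized minimizer

$$
\theta_S\in\arg\min_\theta\Big\{\Omega(\theta)+\sum_{j\in S}\ell(\theta,Z_j)\Big\},\qquad L(S,z)=\ell(\theta_S,z),\tag{2}
$$

is variational, with $W(S)$ the minimum value. To see this, evaluate the objective of $S+j$ at $\theta_S$ and the objective of $S$ at $\theta_{S+j}$.

Every Bayesian model with $L(S,z)=-\log p(y\mid x,(Z_j)_{j\in S})$ is exact, with $W$ the negative log marginal likelihood. The prior and likelihood are arbitrary and may be misspecified.

**Stability.** Following Bousquet & Elisseeff (2002), but in mean square, we call a learner *$\beta$-stable at size $k$* if

$$
\|L(S,Z)-L(S+j,Z)\|_{L^2}\le\beta\qquad(|S|=k,\ j\notin S)
$$

holds both for $Z=Z_j$ and for an independent $Z\sim P$.

**Kernel models.** Let $\psi$ be a feature map into a separable Hilbert space, with $\|\psi(x)\|\le\kappa$ and Gram matrix $K$. A kernel model is an instance of (2) with predictions $f_S(x)=\langle\theta_S,\psi(x)\rangle$ and $\Omega(\theta)=\gamma\|\theta\|^2$. The squared loss gives the predictor $K_{TS}(K_{SS}+\gamma I)^{-1}Y_S$, with the coalition-independent ridge implemented in FreeShap and LRFShap. In the averaged-loss convention of learning theory, $\gamma=n\lambda$.

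## 3 Closed forms for Data Shapley

### 3.1 Reciprocity analysis

All proofs are in Appendix B. We begin with the case in which no approximation is needed.

**Theorem 3.1 (Exact reciprocity).**

(a) *For an exact learner, every dataset and every $i\in N$,*

$$
\boxed{\,n\,\phi_i(U^{\rm cv})=L(\varnothing,Z_i)-L(N-i,Z_i).\,}
$$

(b) *Conversely, suppose that a learner satisfies this identity on every nonempty subset of a dataset, regarded as a dataset in its own right. Then the learner is exact on that dataset.*

(c) *For an exact learner, i.i.d. data, the test utility and any $t\in T$,*

$$
\mathbb E[\,n\phi_i\mid Z_i\,]=L(\varnothing,Z_i)-\mathbb E[\,L(N-i+t,Z_i)\mid Z_i\,].
$$

Part (c) identifies the distributional Shapley value (Ghorbani et al., 2020) of every Bayesian model under log loss, including Bayesian neural networks. Part (a) becomes fully explicit for the Gaussian process whose posterior mean is kernel ridge regression.

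**Corollary 3.1 (One matrix inversion).** *Consider centered Gaussian-process regression with any kernel matrix $K\succeq0$, any noise variance $\gamma>0$, and log loss. Put $H=K_{NN}+\gamma I$. Then*

$$
\phi_i(U^{\rm cv})=\frac1{2n}\left[\frac{y_i^2}{H_{ii}}-\frac{(H^{-1}Y_N)_i^2}{(H^{-1})_{ii}}+\log\big(H_{ii}\,(H^{-1})_{ii}\big)\right].
$$

Our main theorem concerns the standard setting, in which the test set is held out and the value is that of the realized dataset.

**Theorem 3.2 (Data Shapley is loss reduction).** *If a variational learner is $\beta$-stable at all sizes $k<n$, then for every $i\in N$,*

$$
\boxed{\,\|n\phi_i-g_i\|_{L^2}\le\beta\Big(13\sqrt n+\frac n{\sqrt{|T|}}\Big).\,}
$$

*More generally, let $0\le m<m'\le n$ and $s=m'-m$. If the learner is $\beta$-stable at the sizes $m\le k<m'$, then*

$$
\Big\|\sum_{k=m}^{m'-1}\Delta_{i,k}-(L_{i,m}-L_{i,m'})\Big\|_{L^2}\le\beta\Big(13\sqrt s+\frac s{\sqrt{|T|}}\Big).\tag{3}
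$$

Inequality (3) says that over any long range of coalition sizes, a point is credited with what it gains from the other points over that range.

**Corollary 3.2 (Two families of learners).** *Theorem 3.2 applies in the following cases.*

(a) *The learner is (2) on a Hilbert space, $\ell(\cdot,z)$ is convex and $G$-Lipschitz, and $\Omega-\gamma\|\cdot\|^2$ is convex. Then $\beta=G^2/(2\gamma)$.*

(b) *The loss is any measurable function with values in $[0,1]$, and $L(S,z)$ is its mean under the Gibbs posterior proportional to $\exp(-\tau\sum_{j\in S}\ell(\theta,Z_j))\,\pi(d\theta)$, for any prior $\pi$ and any $\tau>0$. Then $\beta=\tau/4$.*

Part (a) covers support vector machines, logistic and softmax regression, quantile regression, added $\ell_1$ penalties and convex constraints. When $|T|\ge n$, the error vanishes as soon as $\gamma\gg G^2\sqrt n$. Part (b) allows non-convex models and the 0–1 loss, for which the utility is the expected test accuracy up to an additive constant.

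For the squared loss, much less regularization is enough. Put $\eta=\kappa^2/\gamma$ and define the maximal ridge leverage at size $k$ by

$$
h_k=\operatorname*{ess\,sup}_x\ \big\langle\psi(x),\,(\gamma I+k\,\mathbb E[\psi\otimes\psi])^{-1}\psi(x)\big\rangle .
$$

This sequence is non-increasing and at most $\eta$. The quantity $kh_k$ is a population version of the maximal marginal degrees of freedom of Bach (2013).

**Theorem 3.3 (Kernel ridge regression).** *Let $|y|\le1$ and $n\ge2$. If $\gamma\ge200\kappa^2\log(2n)$, then*

$$
\boxed{\,\mathbb E\Big|\,n\phi_i-\big[y_i^2-(y_i-f_N(x_i))^2\big]\Big|\le\frac{C\kappa}{\sqrt\gamma}\Big(\log(2n)+\sqrt{\frac n{|T|}}\Big).\,}
$$

*For arbitrary $\gamma>0$, let $1\le m<n$ be such that*

$$
200\,h_k\log\big((k+1)(1+\eta)\big)\le1\tag{4}
$$

*for all $m\le k<n$. Then*

$$
\mathbb E\Big|\sum_{k=m}^{n-1}\Delta_{i,k}-(L_{i,m}-L_{i,n})\Big|\le C\sqrt{h_m}+C\sum_{k=m}^{n-1}\sqrt{h_k}\Big(\frac1k+\frac1{\sqrt{k|T|}}\Big).\tag{5}
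$$

The boxed bound needs no eigenvalue decay and no assumption on the regression function.

### 3.2 Data Shapley from one fit

These results give a one-step estimator for kernel models. Fit any predictor $\hat f$ that approximates $f_N$ and, writing $\ell(u,y)$ for the loss of the prediction $u$, output

$$
\hat\phi_i=\frac1n\big[\ell(0,y_i)-\ell(\hat f(x_i),y_i)\big].
$$

**Corollary 3.3 (Prediction determines Data Shapley).** *Let $\varepsilon$ be the boxed bound of Theorem 3.2 or 3.3, whichever applies. For any $\hat f$ computed from the data, put*

$$
d=\frac1n\sum_{i\in N}\big|\ell(\hat f(x_i),y_i)-\ell(f_N(x_i),y_i)\big| .
$$

*Then $\mathbb E\|\phi-\hat\phi\|_1\le\varepsilon+\mathbb E\,d$.*

*Suppose further that $\hat f$ is the full-data model of a second kernel, chosen independently of the data and satisfying the same hypotheses. Then the Shapley vector $\phi'$ of that kernel satisfies $\mathbb E\|\phi-\phi'\|_1\le2\varepsilon+\mathbb E\,d$.*

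*For the squared loss, $d\le\delta(2+\delta)$, where $\delta^2=\frac1n\sum_i(\hat f(x_i)-f_N(x_i))^2$.*

**Computational complexity.** For regression, both $\hat\phi$ and the exact formula of Corollary 3.1 cost $O(n^3)$ operations. Given $q\le n$ features per point, they cost $O(nq^2)$ by the Woodbury identity. For comparison, $B$ sampled permutations with direct solves cost $O(Bn^4)$ in FreeShap and $O(Bn^2q^2)$ in LRFShap.

## 4 Consequences and Q&A

**Q. Does a low-rank approximation that preserves predictions preserve Data Shapley?**

**A. Yes, in total absolute error, under the hypotheses of Corollary 3.3.**

The values sum to $U(N)-U(\varnothing)$. A vanishing $\ell_1$ error is therefore a vanishing relative error whenever training improves the test loss by a constant. No spectral approximation of the kernel is needed. Eigen-truncation, Nyström sampling and random features all give an accurate $\hat\phi$ at any rank at which they reproduce the fitted values.

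This is consistent with the separation of Shin et al. (2026). Their result uses a ridge proportional to the coalition size. Moreover, the large relative errors in their example occur on $\Theta(n^{1/3})$ points and add up to $O(n^{-2/3})$.

**Q. Which points does Data Shapley reward?**

**A. The points that the trained model fits best.**

For labels $\pm1$, the loss reductions of the kernel SVM and of kernel logistic regression are

$$
g_i=\min\{1,\ y_if_N(x_i)\}\qquad\text{and}\qquad g_i=\log\big(2\,p_N(y_i\mid x_i)\big),
$$

where $p_N$ is the fitted probability. Up to the error in Theorem 3.2, Data Shapley is thus a non-decreasing function of the margin, and it is negative precisely on misclassified points. In this regime, flagging low values amounts to flagging high training losses, and selecting high values amounts to selecting easy examples.

For the SVM, a point with margin above one can be deleted without changing the model. Such a point nevertheless attains the largest possible $g_i$.

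**Q. Can the conditions on regularization be weakened?**

**A. Not in Theorem 3.2, and by at most a factor $\log^2n$ in Theorem 3.3.**

**Proposition 4.1 (Sharpness).**

(a) *There are a kernel with $\kappa=1$ and a law $P$ such that the SVM, with $\beta=1/(2\gamma)$, satisfies*

$$
\|n\phi_i-g_i\|_{L^2}\ge\tfrac15\min\{1,\beta\sqrt n\}
$$

*for all $n$, $|T|$ and $\gamma$. If $\beta n\le1$, the left side equals $\beta\sqrt{n+n^2/|T|}$.*

(b) *For every $\kappa>0$, there are a kernel and a law $P$ such that kernel ridge regression satisfies, for all $n$, $|T|$ and $\gamma$,*

$$
\mathbb E|n\phi_i-g_i|\ge\frac1{2(1+\gamma/\kappa^2)^2}-\frac3{\sqrt n}.
$$

**Q. What remains true when the ridge is small and fixed?**

**A. The exact formulas still hold. For the squared error, if the leverage decays polynomially, only small coalitions escape the formula.**

Theorem 3.1 and Corollary 3.1 place no condition on $\gamma$. For the squared error, suppose that $h_k=O(k^{-\alpha})$ for some $\alpha>0$ and that $|T|\ge n$. Then (5) gives, for all large $m$ and uniformly in $n>m$,

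$$
n\phi_i=\Big(\sum_{k<m}\Delta_{i,k}+L_{i,m}\Big)-L(N,Z_i)+O_{L^1}(m^{-\alpha/2}).
$$

The bracket involves only models trained on at most $m$ points. All larger coalitions enter through the training loss of the full model.

## 5 Conclusion

For stable learners scored by their own loss on their own distribution, Data Shapley pays each point the improvement that the point itself receives from training. The identity is exact for Bayesian models under cross-validated log loss. It holds with optimal order of error for stable regularized minimizers, and down to polylogarithmic ridge for kernel regression. In these settings, one fit gives all the values.

**Limitations and future work.** The test distribution must match the training distribution. Some such condition is unavoidable, because $g_i$ does not depend on the test set. The regularizer must not vary with the coalition. Our approximate results bound the expected error of each point and the expected total error, but not the maximum over points.

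We do not cover the accuracy of a least-squares classifier, which is the utility in the experiments of Shin et al., and we report no experiments. It remains open to find a formula for the plain squared error when the leverage stays of constant order up to size $n$.

## Appendix A. Related work

**Formulas and limits for Data Shapley.** Exact formulas are known for nearest neighbors (Jia et al., 2019b). Kwon et al. (2021) derive expressions for the distributional value in linear regression and related problems, and Tamine et al. (2026) study the asymptotics of dataset valuation. Wang et al. (2025) need only one training run, but value a different game, defined by the steps of that run.

The closest result is that of Liu et al. (2026). For convex, three times differentiable losses in fixed dimension, with $\gamma$ proportional to $n$, they prove that $n\phi_i$ is within $O_p(n^{-1/2})$ of

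$$
-\int_0^1\nabla\mathcal E(\theta_t)^\top(tH_t+\lambda I)^{-1}\nabla\ell(\theta_t,Z_i)\,dt .
$$

Here $\mathcal E$ is the evaluation function, $\theta_t$ minimizes $t$ times the risk plus a ridge penalty, and $H_t$ is the Hessian of the risk at $\theta_t$. Mao & Liu (2026) use a similar path integral. When $\mathcal E$ is the negative risk, the integrand is a total derivative, so in that setting (1) can also be obtained from the theorem of Liu et al. They allow a general $\mathcal E$ and also treat gradient flow. Our argument is independent of theirs. It is non-asymptotic, needs no derivatives or finite dimension, and allows $\gamma\ll n$.

**Reciprocity and loss-based scores.** Sundararajan & Krichene (2023) prove that the TracIn influence given and received by an individual agree in expectation, for stochastic gradient descent with independent batches. We borrow the word reciprocity from them. Ko et al. (2024) exploit a train–test symmetry of influence empirically. Brajovic et al. (2026) observe, in a cluster model, that matched training and test distributions give all points the same Shapley value. Scores based on a point's own loss include pointwise $\mathcal V$-information (Ethayarajh et al., 2022) and Data-OOB (Kwon & Zou, 2023). To our knowledge, no such score had been shown to equal Data Shapley.

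**Tools.** As a statement about abstract games, identity (6) below follows from efficiency and the symmetry of the pairwise interaction index (Owen, 1972; Grabisch & Roubens, 1999). It is a relative of the potential of Hart & Mas-Colell (1989). Lemma B.1 combines Owen's formula with standard biased Fourier analysis (O'Donnell, 2014). Step 4 in the proof of Theorem 3.2 adapts second-moment arguments from stability theory (Feldman & Vondrák, 2018; Bousquet et al., 2020). The comparison with the population ridge solution in Lemma B.2 follows the usual random-design analysis (Hsu et al., 2014).

## Appendix B. Proofs

Our basic estimate controls the whole Shapley vector by the variance of the game. Let $\mathbb E_p$ and $\operatorname{Var}_p$ refer to a random coalition $S$ that contains each player independently with probability $p$.

**Lemma B.1 (Variance bound for the Shapley vector).** *Let $F$ be a random game on $s$ players whose Shapley values are identically distributed. Then*

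$$
\|s\,\phi_i(F)\|_{L^2}\le\sqrt s\int_0^1\sqrt{\frac{\mathbb E\operatorname{Var}_p(F)}{p(1-p)}}\;dp .
$$

*Proof.* Owen's formula, which follows from the beta integral, states that $\phi_j(F)=\int_0^1\mathbb E_p[D_jF]\,dp$. The functions $\chi_j=(\mathbf 1\{j\in S\}-p)/\sqrt{p(1-p)}$ are centered and orthonormal, and $\mathbb E_p[F\chi_j]=\sqrt{p(1-p)}\,\mathbb E_p[D_jF]$. Bessel's inequality gives

$$
\sum_j(\mathbb E_p[D_jF])^2\le\frac{\operatorname{Var}_p(F)}{p(1-p)}.
$$

By Minkowski's integral inequality, $(\mathbb E\sum_j\phi_j(F)^2)^{1/2}$ is at most the integral in the statement. Finally, $\mathbb E\sum_j\phi_j(F)^2=s\,\mathbb E\,\phi_i(F)^2$. ∎

### B.1 Proof of Theorem 3.1 and Corollary 3.1

The games $u_A(S)=\mathbf 1\{A\subseteq S\}$ form a basis of all games. The value $\phi_i(u_A)$ is $1/|A|$ if $i\in A$ and zero otherwise. For each $j$ there is a unique expansion

$$
L(S-j,Z_j)=\sum_{A\ni j}c_j(A)\,u_{A-j}(S),
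$$

and by Möbius inversion $c_j(A)$ depends only on the observations in $A$. It follows that

$$
n\phi_i(U^{\rm cv})=-\sum_{A\ni i,\ |A|\ge2}\ \frac1{|A|-1}\sum_{j\in A-i}c_j(A),
$$

$$
L(\varnothing,Z_i)-L(N-i,Z_i)=-\sum_{A\ni i,\ |A|\ge2}c_i(A).
$$

If $W=\sum_Ac(A)u_A$, then $D_jW=\sum_{A\ni j}c(A)u_{A-j}$. Hence the learner is exact on the dataset if and only if, for every $A$, the coefficient $c_j(A)$ is the same for all $j\in A$.

**(a)** For an exact learner, the two sums agree term by term. We record this as a statement about an arbitrary game $W$ on a player set $J$:

$$
\phi_i\Big(-\sum_{j\in J}D_jW\Big)=D_iW(\varnothing)-D_iW(J).\tag{6}
$$

**(b)** By hypothesis, the two sums agree when $N$ is replaced by any subset containing $i$. Induction on $|A|$ shows that they agree term by term. Thus $|A|\,c_i(A)=\sum_{j\in A}c_j(A)$ for all $i\in A$, and the learner is exact.

**(c)** For $S\subseteq N-i$ and $t\in T$, exactness gives

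$$
L(S,Z_t)-L(S+i,Z_t)=-D_iD_tW(S)=L(S,Z_i)-L(S+t,Z_i).
$$

Let $\bar L_k(z)$ be the expected loss at $z$ after training on $k$ independent draws from $P$. Conditioning on $Z_i$ yields $\mathbb E[\Delta_{i,k}\mid Z_i]=\bar L_k(Z_i)-\bar L_{k+1}(Z_i)$. Summing over $0\le k<n$ proves the claim. ∎

For Corollary 3.1, the model is $Y_N\sim\mathcal N(0,H)$. The prior law of $y_i$ is $\mathcal N(0,H_{ii})$. Given the other labels, $y_i$ is Gaussian with variance $1/(H^{-1})_{ii}$, and its residual is $(H^{-1}Y_N)_i/(H^{-1})_{ii}$ (Rasmussen & Williams, 2006, §5.4.2). Substitute the two log densities into part (a). ∎

### B.2 Proof of Theorem 3.2

It suffices to prove (3), since the boxed bound is the case $m=0$, $m'=n$.

Fix disjoint sets $M,J\subseteq N$ with $|M|=m$, $|J|=s$ and $i\in J$. For $S\subseteq J$, write $L'(S,z)$, $W'(S)$ and $U'(S)$ for the corresponding quantities at the coalition $M\cup S$. Put $R(S)=\int L'(S,z)\,P(dz)$. As a game on $J$,

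$$
U'=V+F_1+F_2+F_3,
$$

where

$$
\begin{aligned}
V(S)&=-\frac1s\sum_{j\in J}D_jW'(S),\\
F_1(S)&=R(S)-\frac1{|T|}\sum_{t\in T}L'(S,Z_t),\\
F_2(S)&=\frac1s\sum_{j\in J}\Big[R(S-j)-R(S)+D_jW'(S)-L'(S-j,Z_j)\Big],\\
F_3(S)&=\frac1s\sum_{j\in J}\Big[L'(S-j,Z_j)-R(S-j)\Big].
\end{aligned}
$$

Each game is built symmetrically from $(Z_j)_{j\in J}$, so Lemma B.1 applies to it. Every use of stability below adds one point to a coalition whose size lies between $m$ and $m'-1$. In particular, the variational property and stability give

$$
\|D_jW'(S)-L'(S-j,Z_j)\|_{L^2}\le\beta\qquad(S\subseteq J,\ j\in J).\tag{7}
$$

**Step 1: the main term.** By (6), $s\phi_i(V)=D_iW'(\varnothing)-D_iW'(J)$. By (7), this is within $2\beta$ in $L^2$ of $L'(\varnothing,Z_i)-L'(J-i,Z_i)$.

**Step 2: the test set.** Given the training data, $-\phi_i(F_1)$ is the average of the centered versions of the i.i.d. variables $\phi_i(L'(\cdot,Z_t))$, $t\in T$. Each of these variables is a convex combination of differences whose $L^2$ norms are at most $\beta$. Hence $\|s\phi_i(F_1)\|_{L^2}\le s\beta/\sqrt{|T|}$.

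**Step 3: the failure of exactness.** Stability and Jensen's inequality give $\|R(S-j)-R(S)\|_{L^2}\le\beta$. Together with (7), this shows that $\|F_2(S)\|_{L^2}\le2\beta$ for every $S$. Therefore $\mathbb E\operatorname{Var}_p(F_2)\le4\beta^2$. Since $\int_0^1(p(1-p))^{-1/2}dp=\pi$, Lemma B.1 gives $\|s\phi_i(F_2)\|_{L^2}\le2\pi\beta\sqrt s$.

**Step 4: the training set.** We work in $L^2$ of the product of the law of the data and the law of a $p$-random $S\subseteq J$. Let $\Pi_0$ subtract from a random variable its mean over $S$, and let $\Pi_j$ subtract its mean over $Z_j$. These are commuting orthogonal projections. Put

$$
Y_j=L'(S-j,Z_j),\qquad X_j=\Pi_0\Pi_jY_j .
$$

The mean of $Y_j$ over $Z_j$ is $R(S-j)$. Hence $\mathbb E\operatorname{Var}_p(F_3)=s^{-2}\|\sum_jX_j\|^2$.

For the diagonal terms, the Efron–Stein inequality in $S$ gives

$$
\|X_j\|^2\le\|\Pi_0Y_j\|^2\le p(1-p)\sum_{l\in J-j}\|D_lY_j\|^2\le sp\beta^2 .
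$$

Now let $l\ne j$. The variable $L'(S-j-l,Z_j)$ does not depend on $Z_l$, so $\Pi_l$ annihilates it. It also equals $Y_j$ unless $l\in S$. Thus

$$
\|\Pi_lX_j\|\le\|\Pi_lY_j\|\le\|Y_j-L'(S-j-l,Z_j)\|\le\sqrt p\,\beta .
$$

Because the projections commute,

$$
\langle X_j,X_l\rangle=\langle\Pi_jX_j,\Pi_lX_l\rangle=\langle\Pi_lX_j,\Pi_jX_l\rangle\le p\beta^2 .
$$

Summing over $j$ and $l$ gives $\mathbb E\operatorname{Var}_p(F_3)\le2p\beta^2$. Lemma B.1 then gives $\|s\phi_i(F_3)\|_{L^2}\le2\sqrt2\,\beta\sqrt s$.

**Step 5: averaging.** Steps 1–4 show that

$$
\Big\|s\phi_i(U')-\big[L(M,Z_i)-L(M\cup J-i,Z_i)\big]\Big\|_{L^2}\le\beta\Big(2+(2\pi+2\sqrt2)\sqrt s+\frac s{\sqrt{|T|}}\Big).
$$

Average over all admissible pairs $(M,J)$. By symmetry, $s\phi_i(U')$ averages to $\sum_{k=m}^{m'-1}\Delta_{i,k}$, and the bracket averages to $L_{i,m}-L_{i,m'-1}$. The bound is preserved by the triangle inequality.

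Finally, $\|L_{i,m'-1}-L_{i,m'}\|_{L^2}\le\beta$. Indeed, for $m'<n$ this difference is an average of terms $L(S,Z_i)-L(S+j,Z_i)$ with $|S|=m'-1$ and $i\notin S+j$. For $m'=n$ it equals $L(N-i,Z_i)-L(N,Z_i)$. Since $3+2\pi+2\sqrt2<13$, inequality (3) follows. ∎

### B.3 Proof of Corollary 3.2

**(a)** This is the argument of Bousquet & Elisseeff (2002). By strong convexity, each objective exceeds its minimum by at least $\gamma$ times the squared distance to its minimizer. Adding these inequalities for $S$ and $S+j$ gives

$$
2\gamma\|\theta_S-\theta_{S+j}\|^2\le\ell(\theta_S,Z_j)-\ell(\theta_{S+j},Z_j)\le G\|\theta_S-\theta_{S+j}\| .
$$

Hence the loss at any point changes by at most $G^2/(2\gamma)$.

**(b)** Let $W(S)=-\tau^{-1}\log\int\exp(-\tau\sum_{l\in S}\ell(\theta,Z_l))\,\pi(d\theta)$. Add a point $j\notin S$ with weight $w\in[0,1]$, and let $L_w(z)$ be the mean loss at $z$ under the resulting posterior. Then

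$$
\partial_wW=L_w(Z_j),\qquad\partial_wL_w(z)=-\tau\operatorname{Cov}_w\big(\ell(\cdot,z),\ell(\cdot,Z_j)\big).
$$

Thus $L_w(Z_j)$ is non-increasing in $w$, and integrating the first identity shows that the learner is variational. The covariance of two $[0,1]$-valued variables is at most $1/4$ in absolute value, which gives $\beta=\tau/4$. ∎

### B.4 Proof of Theorem 3.3

Use the features $v=\psi(x)/\sqrt\gamma$, so that the ridge is $1$ and $\|v\|^2\le\eta$. Define

$$
\Sigma=\mathbb E[v\otimes v],\qquad B_k=I+k\Sigma,\qquad\bar\theta_k=kB_k^{-1}\mathbb E[yv],\qquad e_k(z)=y-\langle v,\bar\theta_k\rangle .
$$

Then $\langle v,B_k^{-1}v\rangle\le h_k$ almost surely. The vector $\bar\theta_k$ minimizes $k\,\mathbb E(y-\langle v,\theta\rangle)^2+\|\theta\|^2$, so $\mathbb E\,e_k^2\le1$.

We use the matrix Bernstein bound of Hsu et al. (2012). Let $X_j$ be independent centered symmetric random matrices with $\lambda_{\max}(X_j)\le c$, $\sum_j\mathbb EX_j^2\preceq\sigma^2I$ and $\operatorname{tr}\sum_j\mathbb EX_j^2\le\sigma^2D$. Then, for $t>0$,

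$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)>\sqrt{2\sigma^2t}+\frac{ct}3\Big)\le\frac{Dt}{e^t-t-1}.\tag{8}
$$

The bound extends to operators on a separable Hilbert space. Apply it to $\Pi X_j\Pi$ for finite-rank projections $\Pi\uparrow I$, and use $(\Pi X_j\Pi)^2\preceq\Pi X_j^2\Pi$.

**Lemma B.2 (Reciprocity for a single coalition).** *Let $k\ge1$ satisfy (4), let $h=h_k$, and let $S\subseteq N-i$ have size $k$. Then*

$$
\mathbb E\big|D_iU(S)-\big(e_k(Z_i)^2-e_{k+1}(Z_i)^2\big)\big|\le C\sqrt h\Big(\frac1k+\frac1{\sqrt{k|T|}}\Big),\tag{9}
$$

$$
\mathbb E\big|L(S,Z_i)-e_k(Z_i)^2\big|+\mathbb E\big|L(S+i,Z_i)-e_{k+1}(Z_i)^2\big|\le C\sqrt h.\tag{10}
$$

*Proof.* If $h=0$, all features vanish and there is nothing to prove. Otherwise $0<h<1/100$ by (4). Write

$$
B=B_k,\qquad A=I+\sum_{j\in S}v_j\otimes v_j,\qquad Q=(k+1)(1+\eta).
$$

**Step 1: a good event.** Let $\mathcal G=\{A\succeq B/2\}$, an event that depends only on the data in $S$. The operators $X_j=B^{-1/2}(\Sigma-v_j\otimes v_j)B^{-1/2}$, $j\in S$, sum to $B^{-1/2}(B-A)B^{-1/2}$. They satisfy $\lambda_{\max}(X_j)\le h$ and

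$$
\sum_j\mathbb EX_j^2\preceq hk\,B^{-1/2}\Sigma B^{-1/2}\preceq hI,
$$

and the middle operator has trace at most $kh^2\le kh$.

Apply (8) with $c=\sigma^2=h$, $D=k$ and $t=1/(16h)\ge12\log Q$. The threshold in (8) is less than $1/2$. Since $t\ge8$, we have $t/(e^t-t-1)\le e^{-t/2}$. Also $e^{-t/4}\le\min\{64h,\,Q^{-3}\}$. Hence

$$
\mathbb P(\mathcal G^c)\le64khQ^{-3}\le64hQ^{-2}.
$$

A model trained on at most $k+1$ points has $\|\theta\|^2\le k+1$, so its loss at any point is at most $2Q$. The variables $e_k(Z_i)$ and $e_{k+1}(Z_i)$ are independent of $\mathcal G$. Therefore $\mathcal G^c$ contributes at most $(2Q+2)\,\mathbb P(\mathcal G^c)\le192h/k$ to each expectation in (9) and (10). From now on we work on $\mathcal G$ and write $\|X\|_{\mathcal G}=(\mathbb E[\mathbf 1_{\mathcal G}X^2])^{1/2}$.

**Step 2: norm inequalities.** Put $|w|_\Sigma=\|\Sigma^{1/2}w\|$, $|w|_*=\|B^{-1/2}w\|$ and $\nu=\min\{h,1/k\}$. We have $\|B^{-1/2}\Sigma B^{-1/2}\|\le\nu$. Consequently, for $q\in L^2(P)$ and $l$ independent draws $(q_j,v_j)$,

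$$
|\mathbb E[qv]|_*\le\sqrt\nu\,\|q\|_{L^2(P)},\qquad\mathbb E\Big|\sum_{j=1}^l\big(q_jv_j-\mathbb E[qv]\big)\Big|_*^2\le lh\,\|q\|_{L^2(P)}^2 .\tag{11}
$$

The first inequality is Cauchy–Schwarz. The second uses independence and $|v|_*^2\le h$. On $\mathcal G$ we also have

$$
|A^{-1}w|_\Sigma\le\frac2{\sqrt k}\,|w|_*,\qquad\langle v_i,A^{-1}v_i\rangle\le2h.\tag{12}
$$

Let $b=\mathbb E[e_kv]$ and $a=\bar\theta_{k+1}-\bar\theta_k$. The normal equations give $\bar\theta_k=kb$ and $B_{k+1}a=b$. Since $B_{k+1}\succeq B$,

$$
|a|_\Sigma\le\sqrt\nu\,|b|_*\le\nu .\tag{13}
$$

**Step 3: residuals.** Put $u=\theta_S-\bar\theta_k$. Then $Au=\sum_{j\in S}(e_k(Z_j)v_j-b)$, so (11) and (12) give $\big\||u|_\Sigma\big\|_{\mathcal G}\le2\sqrt h$.

Let $r(z)=y-\langle v,\theta_S\rangle=e_k(z)-\langle v,u\rangle$. Since $Z_i$ is independent of the data in $S$,

$$
\|r(Z_i)-e_k(Z_i)\|_{\mathcal G}\le2\sqrt h,\qquad\|r(Z_i)\|_{\mathcal G}\le2 .
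$$

By the Sherman–Morrison formula,

$$
\theta_{S+i}-\theta_S=\tilde r\,A^{-1}v_i,\qquad\text{where }\ \tilde r=\frac{r(Z_i)}{1+\langle v_i,A^{-1}v_i\rangle},
$$

and $\tilde r$ is the residual of $\theta_{S+i}$ at $Z_i$. By (12),

$$
\|\tilde r\|_{\mathcal G}\le2,\qquad\|\tilde r-e_k(Z_i)\|_{\mathcal G}\le2\sqrt h+4h\le3\sqrt h .
$$

By (13), $\|e_{k+1}-e_k\|_{L^2(P)}\le h$. Factoring the differences of squares and applying Cauchy–Schwarz now proves (10).

**Step 4: the test gradient follows the learning path.** Let $b_T=|T|^{-1}\sum_{t\in T}r(Z_t)v_t$ and $w=A^{-1}b_T$. We show that $w$ is close to $a$.

Given the data in $S$, the mean of $b_T$ is $b-\Sigma u$. Using $b=B_{k+1}a$, we obtain

$$
A(w-a)=\big[b_T-(b-\Sigma u)\big]-\Sigma u+\Sigma a-\sum_{j\in S}\big(\langle v_j,a\rangle v_j-\Sigma a\big).
$$

By (11), (13) and Step 3, the four terms have norms $\big\||\cdot|_*\big\|_{\mathcal G}$ at most

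$$
2\sqrt{h/|T|},\qquad2\sqrt{h/k},\qquad h/\sqrt k,\qquad\sqrt{h/k},
$$

respectively. The vector $w$ is independent of $Z_i$, so (12) yields

$$
\|\langle v_i,w-a\rangle\|_{\mathcal G}\le\frac{4\sqrt h}{\sqrt{k|T|}}+\frac{8\sqrt h}k .\tag{14}
$$

**Step 5: comparison.** Expanding the squares gives

$$
D_iU(S)=2\tilde r\langle v_i,w\rangle-\frac{\tilde r^2}{|T|}\sum_{t\in T}\langle v_t,A^{-1}v_i\rangle^2,
$$

$$
e_k(Z_i)^2-e_{k+1}(Z_i)^2=2e_k(Z_i)\langle v_i,a\rangle-\langle v_i,a\rangle^2 .
$$

Averaged over the test data, the first quadratic term equals $\tilde r^2|A^{-1}v_i|_\Sigma^2$. On $\mathcal G$ this is at most $4h\tilde r^2/k$, so the term contributes at most $16h/k$. The second quadratic term has expectation at most $\nu^2\le h/k$.

The linear terms differ by twice

$$
\tilde r\,\langle v_i,w-a\rangle+\big(\tilde r-e_k(Z_i)\big)\langle v_i,a\rangle .
$$

By Cauchy–Schwarz, the expected absolute value of this expression on $\mathcal G$ is at most twice the right side of (14), plus $3\sqrt h/k$. This proves (9). ∎

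**Proof of the theorem.** Average (9) over $S$ and sum over $m\le k<n$. The population terms telescope to $e_m(Z_i)^2-e_n(Z_i)^2$. Inequality (10), at $k=m$ and at $k=n-1$, replaces these two terms by $L_{i,m}$ and $L_{i,n}$ at a cost of $C\sqrt{h_m}$. This is (5).

Now let $\gamma\ge200\kappa^2\log(2n)$. Then $h_k\le\eta\le1$ and $(k+1)(1+\eta)\le2n$ for $k<n$, so (4) holds with $m=1$. The right side of (5) is at most $C\sqrt\eta\,\big(\log(2n)+\sqrt{n/|T|}\big)$.

It remains to handle $k=0$. A model trained on one point predicts at most $\eta$ in absolute value. Hence $|\Delta_{i,0}|\le3\eta$ and $|L_{i,0}-L_{i,1}|\le3\eta$, and the boxed bound follows. ∎

### B.5 Proof of Corollary 3.3

The theorems give $\mathbb E\|\phi-g/n\|_1\le\varepsilon$, and $\|g/n-\hat\phi\|_1=d$ by definition. This proves the first claim. For the second, condition on the second kernel and apply the theorems to it, which gives $\mathbb E\|\phi'-\hat\phi\|_1\le\varepsilon$.

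For the squared loss, comparison with the zero predictor shows that $\frac1n\sum_i(y_i-f_N(x_i))^2\le1$. Expanding the square and applying Cauchy–Schwarz gives $d\le2\delta+\delta^2$. ∎

### B.6 Proof of Proposition 4.1

Write $\sigma_S=\sum_{j\in S}y_j$.

**(a)** Let $\psi\equiv1$ and let $y$ be uniform on $\{-1,1\}$. Outside $[-1,1]$, the SVM objective increases with $|\theta|$. Inside, it equals $|S|-\sigma_S\theta+\gamma\theta^2$. Hence $\theta_S$ is $\beta\sigma_S$ clipped to $[-1,1]$, and

$$
U(S)=-1+\theta_S\,\sigma_T/|T|,\qquad g_i=y_i\theta_N .
$$

Given the training data, $\phi_i$ has mean zero. Therefore

$$
\|n\phi_i-g_i\|_{L^2}^2=\mathbb E\min\{1,\beta^2\sigma_N^2\}+\|n\phi_i\|_{L^2}^2 .
$$

Since $\mathbb E\sigma_N^2=n$ and $\mathbb E\sigma_N^4\le3n^2$, the Paley–Zygmund inequality gives $\mathbb P(\sigma_N^2\ge n/4)\ge3/16$. The first term is thus at least $\frac3{64}\min\{1,\beta^2n\}$, and $\frac3{64}>\frac1{25}$.

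If $\beta n\le1$, no clipping occurs and the game is additive, with $\phi_i=\beta y_i\sigma_T/|T|$. The two terms then equal $\beta^2n$ and $\beta^2n^2/|T|$.

**(b)** Let $\psi\equiv\kappa$, and let $y$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. With $a=\gamma/\kappa^2$, the prediction is the constant $f_S=\sigma_S/(|S|+a)$, and its risk is $\frac12+f_S^2$. For a constant $c$ not depending on $y_i$, it follows that

$$
\mathbb E[\,n\phi_i\mid y_i\,]=c-y_i^2\sum_{k=1}^n\frac1{(k+a)^2}.
$$

The variable $y_i^2$ is uniform on $\{0,1\}$, so Jensen's inequality gives $\mathbb E|n\phi_i|\ge\frac12(1+a)^{-2}$. On the other hand, $|g_i|=|2y_if_N-f_N^2|\le3|f_N|$ and $\mathbb E|f_N|\le n^{-1/2}$. The triangle inequality completes the proof. ∎
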